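# Tabular AlphaZero with a Fixed Search Budget Learns Perfect Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider AlphaZero self-play with lookup tables and a fixed number $N$ of simulations per move. The game is deterministic and zero-sum, has perfect information, offers at most $K$ moves per position, and lasts at most $H$ moves. We prove that, at any temperature in $(0,1]$, a budget $N=O(K^3+K^2H+H^2)$ almost surely leads to perfect play at every position. At temperature one, the order $H^2$ is necessary. Under an explicit condition on the exploration constants, the sharp order at temperature $\tau$ is $H^{2\tau}$. For $19\times19$ Go, AlphaZero's 800 simulations and published search constants suffice at temperature $1/36$.

## 1 Introduction

AlphaZero [1, 2] stores a value and a prior over moves for each position. It chooses moves by a short tree search guided by both. After each game against itself, it moves the values of the visited positions towards the outcome, and their priors towards the visit counts of the search. The length of the search stays fixed throughout training.

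Whether this loop reaches perfect play has, to our knowledge, remained open even for lookup tables. Consistency of the search as its length grows does not answer the question. A single search with uniform priors can need a number of simulations doubly exponential in the depth [3], whereas AlphaZero uses 800. Trained agents do make mistakes in solved games [4, 5], and one would like to know whether these would persist with unlimited capacity and training.

We answer the question using an idea of Lubars, Winnicki, Livesay and Srikant [6]. They study optimistic policy iteration [7] when all states along a trajectory are updated from its return. They order the transient states topologically. Once the successors of a state have stabilized, its update becomes a scalar stochastic approximation, and unequal update frequencies no longer matter. They note that AlphaZero updates values in a similar way, but do not analyze its search, learned prior or root noise.

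### 1.1 Main Contributions and Related Work

We give a sufficient search budget that does not depend on the number of positions (Theorem 1). We show that 800 simulations suffice at low temperature for a class of games that includes Go (Theorem 2). We also show that the dependence on game length is sharp, that a nearly quadratic dependence on the branching factor is unavoidable, and that the exploration assumption cannot be dropped (Theorem 3). These results concern the limit of training. They do not bound the number of games needed.

The induction in [6] uses the fact that the greedy policy eventually becomes optimal. In AlphaZero, root noise sends simulations to bad moves forever. Those visits enter the prior, the prior steers the searches made from earlier positions, and those searches average the resulting errors into their estimates. Our main task is to find a bound on these errors that reproduces itself from one position to the next.

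The closest convergence results for search combined with learning are those of Shah, Xie and Xu [8] and Shah, Somani, Xie and Xu [9]. They analyze different algorithms: values are fitted to search estimates, states come from a separate exploration procedure, and the search effort depends on the target accuracy. Winnicki and Srikant [10] prove convergence of Monte Carlo policy iteration with exact lookahead. Grill et al. [11] relate the visit counts of one search to regularized policy optimization. Danihelka et al. [12] observe that a short search may fail to improve the prior, and change the algorithm to obtain a one-step guarantee.

Backward induction has also been applied to Monte Carlo control [13, 14] and to regularized self-play without search [15]. Practical responses to the effect of exploration on AlphaZero's targets appear in [16, 17].

## 2 Definitions and Assumptions

Two players alternate moves on a finite set of positions. A nonterminal position $s$ has an ordered set $A(s)$ of $k(s)\le K$ moves, where $K\ge2$. Move $a$ leads to the position $sa$. At a terminal position $s$, the player whose turn it would be receives $r(s)\in[0,1]$, and the opponent receives $1-r(s)$. A position is *below* $s$ if it can be reached from $s$ in one or more moves.

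**Assumption 1.** The graph of positions is acyclic.

Let $h(s)$ be the length of the longest play from $s$, and let $H=\max_s h(s)\ge1$. Chess and Go with a move limit satisfy Assumption 1 when the history is included in the position.

Training games start from a fixed distribution $\nu$. Each nonterminal position has a fixed temperature $\tau(s)\in[0,1]$.

**Assumption 2.** Every nonterminal position lies in the support of $\nu$, or can be reached from that support by moves made at positions of positive temperature.

This holds if training starts from the initial position and all temperatures are positive. It also holds for arbitrary temperatures if $\nu$ has full support.

## 3 Reinforcement Learning Preliminaries

The minimax value is $J^*(s)=r(s)$ at terminal positions. Elsewhere,

$$J^*(s)=\max_{a\in A(s)}Q^*(s,a),\qquad Q^*(s,a)=1-J^*(sa).$$

Let $G(s)$ be the set of maximizing moves, which we call *optimal*. The moves in $B(s)=A(s)\setminus G(s)$ are *blunders*. Fix $\Delta\in(0,1]$ such that $Q^*(s,b)\le J^*(s)-\Delta$ for every blunder. We may take $\Delta=1/2$ for win/draw/loss games and $\Delta=1$ for win/loss games.

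We need one standard fact about stochastic approximation. Let $\beta(m)\in(0,1]$ be deterministic, with

$$\sum_{m\ge1}\beta(m)=\infty,\qquad \sum_{m\ge1}\beta(m)^2<\infty. \tag{1}$$

**Lemma 1.** Let $(\mathcal F_m)$ be a filtration, let $X_m\in[0,1]$ be $\mathcal F_{m+1}$-measurable, and put $\mu_m=\mathbb E[X_m\mid\mathcal F_m]$. If $x_m=(1-\beta(m))x_{m-1}+\beta(m)X_m$, then almost surely

$$\liminf\mu_m\le\liminf x_m\le\limsup x_m\le\limsup\mu_m .$$

*Proof.* Let $Y_0=0$ and $Y_m=(1-\beta(m))Y_{m-1}+\beta(m)(X_m-\mu_m)$. Under (1), this recursion driven by bounded martingale differences tends to zero almost surely [18, Lemma 1]. The difference $x_m-Y_m$ is a convex combination of $x_0,\mu_1,\dots,\mu_m$. The weight of each fixed term tends to zero because $\sum\beta(m)=\infty$. ∎

## 4 The Algorithm

Game $t$ uses values $J_t(s)\in[0,1]$ and probability vectors $p_t(s,\cdot)$ on $A(s)$. At terminal positions, $J_t=r$. The other initial entries are arbitrary.

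**Search.** At position $s$, draw fresh noise $\eta$ from a symmetric Dirichlet distribution on $A(s)$, whose parameter $\alpha>0$ may depend on $s$. Start a new tree with root $s$. For a fixed $\varepsilon\in(0,1)$, the root has prior

$$P=(1-\varepsilon)p_t(s,\cdot)+\varepsilon\eta .$$

A non-root node at position $x$ has prior $P=p_t(x,\cdot)$.

At each node, $n_a$ counts the selections of move $a$, and $Q(a)$ is the mean value backed up through $a$, as seen by the player making that move. An unvisited move has $Q(a)=0$. The $i$th selection at the node maximizes the *score*

$$Q(a)+\kappa_i\frac{P(a)}{1+n_a},\qquad\text{where } c\sqrt i\le\kappa_i\le\bar c\sqrt i\quad(1\le i\le N). \tag{2}$$

Here $0<c\le\bar c$ are constants. All ties go to the first move in the order.

A simulation descends by (2) until it reaches a terminal node or a new node, which is added to the tree. It evaluates that node by $J_t$ and backs the value up the path, replacing $v$ by $1-v$ at each step. After $N$ simulations, the search returns the root frequencies $\pi(a)=n_a/N$.

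**Play.** The move is drawn with probability proportional to $\pi(a)^{1/\tau(s)}$. If $\tau(s)=0$, the most visited move is played.

**Update.** When the game ends, every nonterminal position $s$ that occurred in it is updated:

$$\begin{aligned}J_{t+1}(s)&=(1-\gamma)J_t(s)+\gamma z_s,\\ p_{t+1}(s,\cdot)&=(1-\gamma)p_t(s,\cdot)+\gamma\pi_s .\end{aligned} \tag{3}$$

Here $z_s$ is the final payoff of the player who moved at $s$, and $\pi_s$ is the output of the search from $s$. Other entries are unchanged.

This follows the self-play loop in the pseudocode of [2], with tables in place of the network. We count the initial evaluation of a node as a visit at every node, whereas the pseudocode starts the root's count at zero. The published constants are

$$N=800,\qquad\varepsilon=\tfrac14,\qquad \kappa_i=\Big(1.25+\log\frac{i+19653}{19652}\Big)\sqrt i, \tag{4}$$

with $\alpha=0.03$ for Go. They satisfy (2) with $c=1.25$ and $\bar c=1.29$.

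## 5 Main Result

We take $\gamma=\beta(m)$ at the $m$th update of a position, where $\beta$ satisfies (1). For $\beta(m)=1/m$, the tables exactly minimize AlphaZero's squared-error and cross-entropy losses over all past games.

We say that training *solves the game* if, almost surely, the following hold for all sufficiently large $t$ and every nonterminal $s$:

- Every maximizer of $p_t(s,\cdot)$ is optimal.
- For every probability vector $\eta$, every most visited move of the search from $s$ is optimal.

The choice $\eta=p_t(s,\cdot)$ gives the noise-free search used in competitive play.

**Theorem 1.** Let Assumptions 1 and 2 hold. In each case below, there is a constant $C=C(c,\bar c,\varepsilon,\Delta)$ such that training solves the game whenever

$$N\ge C\,D\,(K^2+D).$$

(a) For arbitrary constants and temperatures, take $D=K+H$. In this case $C=O(\Delta^{-6})$ for fixed $c,\bar c,\varepsilon$.

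(b) Suppose that $\bar c^{\,2}\varepsilon<2\Delta^2$, and that no play contains more than $L$ positions with temperature above $\tau_0\in[0,1]$. Take $D=L+KH^{\tau_0}$.

For win/draw/loss games and $\varepsilon=1/4$, the condition in (b) is $\bar c<\sqrt2$. It holds for $\kappa_i=1.25\sqrt i$. For fixed $K$, the budget at constant temperature $\tau$ is then $O(H^{2\tau})$. If $0<\tau\le1/\log H$, a budget $O(K^3)$ suffices however long the game is.

Without draws, we can work with the constants (4) themselves.

**Theorem 2.** Let Assumptions 1 and 2 hold, let all payoffs be $0$ or $1$, and let $K\le362$. Use the constants (4). Suppose that at every nonterminal position,

$$(k(s)-1)\alpha\le11,\qquad \tau(s)\le\frac1{26+\log_2H}.$$

Then training solves the game.

This covers $19\times19$ Go with half-integer komi and a limit of 722 moves, trained from the empty board with $\alpha=0.03$ and temperature $1/36$.

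For the negative results, *blank tables* means $J_0=1/2$ at nonterminal positions and uniform $p_0$. A search *prefers* a move if it gives that move more than half of its simulations.

**Theorem 3.** Fix $c,\bar c,\varepsilon,\alpha$. There are constants $C'$ and $N_0$ such that the following hold for all $N\ge N_0$. Each game below has win/draw/loss payoffs and is trained from its initial position.

(a) For each constant temperature $\tau\in(0,1]$, there is a game with $K=2$ and $H\le(C'N)^{1/(2\tau)}$ in which, almost surely, every search from the initial position eventually prefers a blunder. This holds for all initial tables and all step sizes satisfying (1).

(b) Use blank tables and $\beta(m)=1/m$. There is a game with $H=1$ and $K\le C'\sqrt N\log N$ in which, with probability at least $1/2$, the noise-free search prefers a blunder after every training game.

(c) Use blank tables and $\beta(m)=1/m$. For any $L$, use temperature one for the first $L$ moves and zero afterwards. There is a game with $K=2$ and a position at which, with probability at least $1/4$, the search prefers a blunder after every training game.

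Thus, for win/draw/loss games with fixed $K$, the threshold above which every budget succeeds is $\Theta(H^2)$ at temperature one. It is $\Theta(H^{2\tau})$ at temperature $\tau$ under the condition of Theorem 1(b). Part (c), with $L=30$, concerns the temperature schedule in the pseudocode of [2], which need not satisfy Assumption 2.

## 6 Proof of the Main Result

As in [6], we treat the positions in reverse topological order. We first show that approximately correct tables below $s$ give accurate estimates for the visited moves at $s$. The prior at $s$ may still hide every optimal move, but the largest noise coordinate exposes one often enough to raise its prior. From then on, every search finds an optimal move. This bounds the visits to blunders, and hence the errors in both targets at $s$. We then check that these bounds are as strong as those assumed below $s$.

Throughout, put

$$w=\frac4{c^2}+2,\qquad \Lambda=\bar c\sqrt N,\qquad u_0=\min\Big\{\varepsilon,\frac{1-\varepsilon}2\Big\}.$$

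"Eventually" means almost surely for all sufficiently large $t$.

### 6.1 Visit counts at a single node

The following bounds are in the spirit of the allocation view of (2) in [11]. They allow the estimates $Q$ to change during the search.

**Lemma 2.** Consider a node with prior $P$ after $T$ selections.

(i) Every move satisfies $1+n_a\ge P(a)\sqrt{T/w}$.

(ii) Partition the moves into sets $G$ and $B$, with $u=\max_{a\in G}P(a)>0$. Suppose that for some $g>0$, at each of these selections, $Q(a)\ge Q(b)+g$ for all visited $a\in G$ and all $b\in B$. Let $n_b^0$ count the selections of $b$ made before any selection in $G$. Then

$$n_b\le\max\Big\{n_b^0,\ \frac{\bar c\sqrt T\,P(b)}g\Big\}\quad(b\in B),\qquad \sum_{b\in B}n_b^0\le\frac w{u^2}.$$

Moreover, $n_b^0=0$ unless $P(b)\ge u$.

(iii) If in addition $Q(b)\le q<cu$ throughout, then $n_b^0\le P(b)/(u-q/c)$.

*Proof.* (i) Assume $P(a)>0$ and put $v=P(a)/(1+n_a)\le1$, using the final count. The score of $a$ at selection $i$ is at least $\kappa_iv$. If that selection raises the count of a move $b$ to $j$, then

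$$1+\kappa_iP(b)/j\ge\kappa_iv.$$

For $i>4/(cv)^2$ we have $\kappa_iv>2$, so $j\le2P(b)/v$. Summing over $b$, there are at most $2/v$ such selections. Hence $T\le4/(cv)^2+2/v\le w/v^2$.

(ii) Once a move in $G$ has been visited, raising the count of $b$ to $j$ requires $\kappa_iP(b)/j\ge g$. This gives the first bound. The second is (i), applied to a move in $G$ of prior $u$ while all of $G$ is unvisited. Finally, an unvisited move is never selected ahead of an unvisited move with a larger prior.

(iii) While $G$ is unvisited, raising the count of $b$ to $j$ requires $q+\kappa_iP(b)/j\ge\kappa_iu$. Now use $\kappa_i\ge c$. ∎

**Lemma 3.** If Assumption 2 holds and $\varepsilon\sqrt{N/w}>2$, every nonterminal position is almost surely updated infinitely often.

*Proof.* By Lemma 2(i), a root move with $\eta_a\ge1/2$ is visited, whatever the tables are. If $\tau(s)>0$, it is then played with probability at least $N^{-1/\tau(s)}$. Each nonterminal position therefore occurs in each game with conditional probability bounded away from zero. The conditional Borel–Cantelli lemma applies. ∎

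We can now apply Lemma 1 to each table entry at $s$. Take $\mathcal F_m$ to be the history up to the moment when play reaches $s$ for the $m$th time. Tables are fixed during a game, and trees and noise are fresh at each move. So $\mu_m$ is the expected target in a game started at $s$ with the current tables. Since Lemma 1 holds path by path, bounds on $\mu_m$ that start at a random time are enough.

### 6.2 Accuracy of the search

Call a node at position $x$ *$\zeta$-accurate* if, throughout the search, each visited move satisfies $|Q(a)-Q^*(x,a)|\le\zeta$. If $\zeta<\Delta/2$, such a node satisfies the gap hypothesis of Lemma 2(ii) with $G=G(x)$, $B=B(x)$ and $g=\Delta-2\zeta$. This includes unvisited blunders, since their estimate is $0\le Q^*(x,b)$.

**Lemma 4.** Suppose that at every nonterminal $x$ below $s$, we have $|J_t(x)-J^*(x)|\le\delta$ and every maximizer of $p_t(x,\cdot)$ is optimal. Consider a search from $s$ with any root prior.

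(a) The root is $\Delta/4$-accurate if $\delta=\Delta/8$ and all these $x$ satisfy

$$p_t(x,B(x))\le\frac{\Delta^2}{16\bar cH}. \tag{5}$$

(b) The root is $\delta$-accurate if all these $x$ satisfy

$$\Lambda\,p_t(x,b)<\Delta-\delta\qquad\text{for every }b\in B(x). \tag{6}$$

*Proof.* Let $y$ be a non-root node at position $x$. Call a simulation that reaches $y$ *spoiled at $y$* if it selects a blunder at $y$ or later. Optimal moves preserve the minimax value, so an unspoiled simulation returns to $y$ a value within $\delta$ of $J^*(x)$.

(a) Put $\theta=\Delta/(8H)$. We claim that, at all times, at most a fraction $\theta h(x)$ of the simulations that have reached $y$ are spoiled at $y$. The claim implies that their mean value is within $\delta+\theta H=\Delta/4$ of $J^*(x)$.

We argue by induction on $h(x)$. The terminal case is trivial. Otherwise, the claim for the children of $y$ shows that $y$ is $\Delta/4$-accurate. The first selection at $y$ maximizes the prior, so it is optimal. By Lemma 2(ii), the number of blunders among the first $T$ selections at $y$ is at most

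$$\frac{2\bar c\sqrt T}{\Delta}\,p_t(x,B(x))\le\theta T.$$

At most $\theta(h(x)-1)T$ further simulations are spoiled at a child. This proves the claim. Applying it to the children of the root proves (a).

(b) It suffices to show that no non-root node ever selects a blunder. Consider the first such selection, say of $b$ at $y$. Since $x$ has a blunder, $J^*(x)\ge\Delta$. Any move already visited at $y$ has estimate at least $J^*(x)-\delta\ge\Delta-\delta$. By (6), this exceeds the score of the unvisited move $b$. So this must be the first selection at $y$. But the first selection is optimal, a contradiction. ∎

### 6.3 Convergence for general games

We now prove Theorem 1. In case (a), put $\delta=\Delta/8$. In case (b), choose $\delta\in(0,\Delta/8]$ such that

$$\frac{\bar c^{\,2}\varepsilon}{2(\Delta-2\delta)}<\Delta-\delta. \tag{7}$$

Define

$$\varphi=\frac{wK^2}{u_0^2N}+\frac{2\bar c}{\Delta\sqrt N},\qquad \varphi_0=\frac{w}{u_0^2C}+\frac{2\bar c}{\Delta\sqrt C}.$$

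The hypothesis on $N$ gives $\varphi\le\varphi_0/D$. Choose $C$ so large that $\varepsilon\sqrt{C/w}>2$ and $2\varphi_0<\delta$. In case (a), also require $\varphi_0\le\Delta^2/(32\bar c)$; some $C=O(\Delta^{-6})$ meets these requirements. In case (b), also require

$$\frac{4\bar cw}{(1-\varepsilon)^2\sqrt C}+\frac{\bar c^{\,2}(2\varphi_0+\varepsilon/2)}{\Delta-2\delta}<\Delta-\delta, \tag{8}$$

which is possible by (7). In both cases Lemma 3 applies, and $D\ge K$ gives $\varphi\le1/(8K)$.

We show that every nonterminal $s$ eventually has the following properties.

- **(S1)** $|J_t(s)-J^*(s)|\le\delta$.
- **(S2)** Every maximizer of $p_t(s,\cdot)$ is optimal. This prior satisfies (5) in case (a), and (6) in case (b).
- **(S3)** For every noise vector, the search from $s$ gives $\pi(B(s))\le\varphi$.

These imply the theorem, since there are finitely many positions and a most visited move has frequency at least $1/K>\varphi$.

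Assume the properties eventually hold at all nonterminal positions below $s$. This is vacuous when $h(s)=1$. Write $G,B,k,p_t$ for the corresponding objects at $s$. If $B$ is empty, (S2) and (S3) are trivial and only Step 4 is needed.

By Lemma 4, eventually every search from $s$ satisfies the gap hypothesis of Lemma 2(ii). The gap is $g=\Delta/2$ in case (a), and $g=\Delta-2\delta\ge\Delta/2$ in case (b). Summing the bounds of that lemma over $B$ gives

$$\max_{a\in G}P(a)\ge\frac{u_0}K\quad\Longrightarrow\quad\pi(B)\le\varphi. \tag{9}$$

**Step 1: the prior finds an optimal move.** By symmetry, the largest coordinate of $\eta$ belongs to $G$ with probability $|G|/k$. That coordinate is at least $1/k$, so the premise of (9) then holds regardless of $p_t$. Lemma 1 yields

$$\liminf_t p_t(G)\ge(1-\varphi)\frac{|G|}k,\qquad\text{hence}\qquad \liminf_t\max_{a\in G}p_t(a)\ge\frac{1-\varphi}K. \tag{10}$$

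Eventually, then, $\max_{a\in G}p_t(a)\ge1/(2K)$. The premise of (9) now holds for every noise vector, which proves (S3).

**Step 2: the total prior on blunders.** By (S3) and Lemma 1, $\limsup p_t(B)\le\varphi$. So eventually

$$p_t(B)\le2\varphi\le\frac1{4K},$$

and no blunder maximizes the prior. In case (a), we also have $2\varphi\le2\varphi_0/H\le\Delta^2/(16\bar cH)$. This proves (S2) in that case.

**Step 3: the prior on a single blunder, in case (b).** Fix $b\in B$ and a time at which the preceding bounds hold. Put

$$y=\max_{a\in G}p_t(a)\ge\frac1{2K},\qquad G'=\Big\{a\in G:p_t(a)\ge\frac1{4K}\Big\}.$$

Each move outside $G'$ has prior at most $1/(4K)$. Thus $p_t(G')\ge3/4$, and $|G'|\ge1/(2y)$.

If $n_b^0>0$, then $P(b)\ge P(a)$ for all $a\in G'$. Since $p_t(b)\le p_t(a)$, this forces $\eta_b\ge\eta_a$ for all $a\in G'$. That event has probability $1/(|G'|+1)\le2y$. Taking expectations over the noise in Lemma 2(ii),

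$$\mathbb E\,n_b^0\le2y\cdot\frac{w}{(1-\varepsilon)^2y^2}\le\frac{4wK}{(1-\varepsilon)^2}.$$

Also $\mathbb E\,P(b)\le2\varphi+\varepsilon/2$, because $k\ge2$. From $n_b\le n_b^0+\Lambda P(b)/g$, we obtain

$$\Lambda\,\mathbb E\,\pi(b)\le\frac{4\bar cwK}{(1-\varepsilon)^2\sqrt N}+\frac{\bar c^{\,2}(2\varphi+\varepsilon/2)}{\Delta-2\delta}.$$

Since $N\ge CK^2$, this is at most the left side of (8). Lemma 1 gives $\limsup\Lambda p_t(b)<\Delta-\delta$, which proves (S2).

**Step 4: the value.** Let $x$ be $s$ or a nonterminal position below it, at a time when (S3) holds at all of these. If $\tau(x)=0$, no blunder is played at $x$. Otherwise put $\lambda=1/\tau(x)\ge1$. The probability of playing a blunder is

$$\frac{\sum_{b\in B(x)}\pi(b)^\lambda}{\sum_a\pi(a)^\lambda}\le\frac{\varphi^\lambda}{K^{1-\lambda}}=\frac{(K\varphi)^\lambda}K\le\varphi.$$

In case (a), a play from $s$ therefore contains a blunder with probability at most $H\varphi\le\varphi_0$. In case (b), we have $L\varphi\le\varphi_0$ and $K\varphi\le\varphi_0H^{-\tau_0}$, so the probability is at most

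$$L\varphi+H(K\varphi)^{1/\tau_0}\le2\varphi_0.$$

The second term is absent if $\tau_0=0$.

A play without blunders has $z_s=J^*(s)$. Lemma 1 now gives $\limsup|J_t(s)-J^*(s)|\le2\varphi_0<\delta$. This proves (S1) and completes the induction. ∎

### 6.4 Convergence with 800 simulations

We now prove Theorem 2. Here $\Delta=1$, $w=4.56$ and $\Lambda<36.49$, and Lemma 3 applies. Put $\delta=10^{-5}$.

We first show that

$$\mathbb P\big(\max_a\eta_a\ge0.04\big)\ge0.79. \tag{11}$$

This is trivial for $k\le25$. Otherwise we use the size-biased representation of the symmetric Dirichlet law [19, Section 3.2]. The first two coordinates in size-biased order are $W_1$ and $(1-W_1)W_2$, where $W_i\sim\mathrm{Beta}(1+\alpha,(k-i)\alpha)$ are independent. Each $W_i$ stochastically dominates $\mathrm{Beta}(1,11)$, so $\mathbb P(W_i<v)\le11v$. If all coordinates are below $1/25$, then $W_1<1/25$ and $W_2<1/24$. This has probability at most $121/600<0.21$, proving (11).

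We repeat the induction with (S1), with (S2) in the form (6), and with the following property in place of (S3).

- **(S3′)** For every noise vector, each blunder receives at most half as many visits as a most visited move.

Assume these eventually hold below $s$. Properties (S2) and (S3′) are trivial unless $s$ has a blunder, so suppose it does. Then $k\ge2$, optimal moves have value $1$, and blunders have value $0$. By Lemma 4(b), the root is eventually $\delta$-accurate. For $u=\max_{a\in G}P(a)>\delta$, parts (ii) and (iii) of Lemma 2 give

$$n_b\le M(u)P(b)\quad(b\in B),\qquad M(u)=\max\Big\{36.5,\ \frac1{u-\delta}\Big\}. \tag{12}$$

**The prior.** By (11) and symmetry, with probability at least $0.79|G|/k$ some optimal move has $\eta_a\ge0.04$. Then $u\ge0.01$, and blunders receive at most 100 visits in total. Lemma 1 gives

$$\liminf p_t(G)\ge0.79\cdot\tfrac78\cdot|G|/k>0.69\,|G|/k.$$

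Eventually, therefore, $u\ge0.5175/k$ for every noise vector. Since $k\le362$, this gives $M(u)\le M:=\max\{36.5,\,1.95k\}$. Note that $M\le706$ and $M/k\le18.25$.

Fix $b\in B$ and put $\bar p=\limsup p_t(b)$. By (12) and Lemma 1,

$$\bar p\le\frac M{800}\Big(\frac34\bar p+\frac1{4k}\Big),\qquad\text{so}\qquad \bar p\le\frac{M}{k(3200-3M)}\le\frac M{1082\,k}.$$

Eventually every blunder thus has $p_t(b)\le\min\{0.66/k,\ 0.017\}$. No blunder maximizes the prior, and $\Lambda p_t(b)<0.63<1-\delta$. This proves (S2).

**The search.** Some optimal move now has prior at least $1/k$. For every noise vector we have

$$u\ge0.75/362,\qquad M(u)\le486,\qquad P(B)\le0.745,\qquad P(b)\le0.263\quad(b\in B).$$

After one optimal move has been visited, a new move $a$ can be selected only if $\Lambda P(a)\ge1-\delta$. This requires $P(a)\ge1/36.5$. There are two cases.

- Suppose $u<1/36.5$. By (12), blunders receive at most 362 visits in total and at most 127 each. Exactly one optimal move is visited, and it receives at least 438 visits.
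- Suppose $u\ge1/36.5$. Then $M(u)\le37$, so blunders receive at most 27 visits in total and at most 9 each. At most 37 optimal moves are visited, so one of them receives at least $773/37>20$ visits.

In both cases (S3′) holds.

**The value.** By (S3′), each move from $s$ onwards is a blunder with probability at most $362\cdot2^{-26}/H$. The whole play contains a blunder with probability at most $362\cdot2^{-26}<\delta$. Lemma 1 gives (S1), completing the induction. ∎

## 7 Counterexamples

We now prove Theorem 3. Throughout, $N$ is large in terms of $c,\bar c,\varepsilon,\alpha$. A *corridor* is a sequence of positions with one move each. If a root move enters a corridor of length $\ell$, its $j$th visit evaluates the $j$th corridor position, for $j\le\ell$.

### 7.1 Long games

Let $\ell$ be the least odd integer greater than $\max\{4w/u_0^2,\,4\Lambda\}$. Then $\ell<N/4$. Put

$$\sigma=\frac12\Big(\frac{\varepsilon^2}{16wN}\Big)^{1/(2\tau)},\qquad R=\lceil2/\sigma\rceil.$$

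At the initial position $s$, White either enters a corridor of length $\ell$ (move 1) or draws at once (move 2). The corridor is followed by $R$ rounds. In each round White either loses at once or continues, after which Black has a forced move. White wins after the last round. Thus move 2 is a blunder.

The length is $H=1+\ell+2R$. Since $\ell=O(\sqrt N)$ and $1/(2\tau)\ge1/2$, we have $H\le(C'N)^{1/(2\tau)}$ with $C'$ independent of $\tau$.

In each round, the losing move has noise at least $1/2$ with probability $1/2$. By Lemma 2(i), it then receives at least $(\varepsilon/4)\sqrt{N/w}$ visits. Since $\sum_a\pi(a)^{1/\tau}\le1$, its overall probability of being played is at least $\sigma$, whatever the tables are. White's expected payoff from any corridor position is therefore at most $(1-\sigma)^R\le e^{-2}$. By Lemmas 3 and 1, all corridor entries eventually give White a value of at most $1/4$.

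From then on, $P(2)\ge u_0/2$ implies $n_1<\ell$. Indeed, suppose $n_1$ reaches $\ell$. Up to that selection, $Q(1)\le1/4$. Lemma 2(ii), with $G=\{2\}$ and $g=1/4$, gives $\ell\le\max\{4w/u_0^2,4\Lambda\}$, a contradiction.

The event $\eta_2\ge1/2$ has probability $1/2$ and ensures $P(2)\ge u_0/2$. On this event $\pi(2)\ge3/4$, so $\liminf p_t(s,2)\ge3/8$. Eventually, then, $P(2)\ge(1-\varepsilon)/4\ge u_0/2$ for every noise vector. Every later search prefers the draw, proving (a). ∎

### 7.2 Many moves

Put

$$\xi=\frac1{4\Lambda},\qquad j=\lceil3\log N\rceil,\qquad K=\Big\lceil\frac{e(\alpha+j)}{\alpha\xi}\Big\rceil=O(\sqrt N\log N).$$

The game has one winning move and $K-1$ drawing moves, all of which end it. Call a training game *exceptional* if $\max_a\eta_a\ge\xi$. We have

$$\mathbb E\,\eta_a^j=\prod_{i=0}^{j-1}\frac{\alpha+i}{K\alpha+i}\le(\xi/e)^j.$$

By Markov's inequality, games are exceptional independently with probability $\rho\le Ke^{-j}\le N^{-2}$. The running fraction of exceptional games is a reverse martingale. By Doob's inequality, it ever exceeds $\xi$ with probability at most $\rho/\xi$.

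Let $b$ be the move with the largest noise in the first game. With probability at least $1-1/K-\rho/\xi\ge1/2$, the move $b$ draws and the running fraction never exceeds $\xi$. Work on this event.

The first game is not exceptional and $1/K\le\xi$, so all its root priors are at most $\xi$. The search selects $b$ first. Afterwards $Q(b)=1/2$, while each other move has score at most $\Lambda\xi=1/4$. Thus $b$ receives all $N$ visits.

Suppose $b$ has received all visits in every nonexceptional game so far. Since the prior is the average of past targets, $p_t(b)\ge1-\xi$. In a noise-free or nonexceptional search, each other move has $P(a)\le\xi$, while $P(b)\ge(1-\varepsilon)(1-\xi)>\xi$. Again $b$ receives all visits. Induction proves (b). ∎

### 7.3 Greedy play after the opening

After $L$ forced moves, the game reaches a position $s$, where we call the player to move White. Move 2 draws at once. Move 1 enters a corridor of odd length greater than $N$, leading to a position $x$ with White to move. At $x$, both moves enter corridors longer than $N$. The corridor of move 1 ends in a loss for White, and that of move 2 in a win. Thus drawing at $s$ is a blunder.

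In the first game, every evaluation in the searches from $s$ and $x$ equals $1/2$. If $\eta_1>1/2$, move 1 is selected first, and move 2 can be selected only when $n_2<n_1$. Move 1 is then played. So, with probability at least $1/4$, White enters the first corridor and loses.

On this event, every entry in the first corridor gives White the value $0$ after the update. In the search from $s$ we had $P(2)\ge(1-\varepsilon)/2$, so Lemma 2(i) shows that the updated prior of the draw is at least

$$p_*=\frac{1-\varepsilon}{4\sqrt{wN}}.$$

Suppose these two properties hold at the start of a later game. Then $Q(1)=0$ throughout the search from $s$. Parts (ii) and (iii) of Lemma 2, with $G=\{2\}$, $g=1/2$ and $q=0$, give

$$n_1\le\max\Big\{\frac1{(1-\varepsilon)p_*},\ 2\Lambda\Big\}<\frac N2$$

for every noise vector. The draw is played, so the corridor is not updated. The prior of the draw is averaged with a number above $1/2$, so it stays at least $p_*$. Both properties persist forever, proving (c). ∎

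## 8 Extensions

### 8.1 Replay Buffers

Instead of using (3), let the entries of a position after its $m$th occurrence be the averages of its last $W(m)$ targets. Here $W$ is deterministic and $1\le W(m)\le m$.

**Theorem 4.** If $W(m)/\log m\to\infty$, then Theorems 1 and 2 hold for this update.

*Proof.* Their proofs use (3) only through the conclusion of Lemma 1. By Azuma's inequality, the average of $X_i-\mu_i$ over the window exceeds $v>0$ in absolute value with probability at most $2e^{-W(m)v^2/2}$. This is summable in $m$, so that average tends to zero almost surely. The weight of each fixed $\mu_i$ is at most $1/W(m)\to0$. Hence the conclusion of Lemma 1 still holds. ∎

### 8.2 Function Approximation

Let $J_t,p_t$ still denote the averages (3), but let the search use values $\hat J_t\in[0,1]$ and priors $\hat p_t$. These may be produced from past data by any method, such as a neural network. They are fixed during game $t$, and $\hat J_t=r$ at terminal positions.

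**Theorem 5.** In the setting of Theorem 1(a), suppose that eventually, at every nonterminal $s$,

$$|\hat J_t(s)-J_t(s)|\le\frac\Delta{16},\qquad \|\hat p_t(s,\cdot)-p_t(s,\cdot)\|_1\le\frac{\bar c}{\Delta\sqrt N}.$$

Then training solves the game, with $\hat J_t,\hat p_t$ in place of the tables.

*Proof.* Lemmas 2–4 hold for whatever values and priors the search uses. Run the induction of Section 6.3 with (S1)–(S3) stated for $\hat J_t,\hat p_t$. The allowed prior error is at most $\varphi/2\le1/(16K)$.

In Step 1, (10) still gives $\max_{a\in G}\hat p_t(a)\ge1/(2K)$ eventually. In Step 2, $\limsup\hat p_t(B)\le3\varphi/2<2\varphi$. In Step 4, $\limsup|\hat J_t(s)-J^*(s)|\le\varphi_0+\Delta/16<\Delta/8$. These are the three bounds the induction needs. ∎

## 9 Conclusions

With lookup tables and continued exploration, AlphaZero learns perfect play using a fixed search budget that is polynomial in the length and branching factor of the game. The proof carries the topological induction of [6] over to a process whose training targets remain biased forever. The temperature governs the size of that bias, and the resulting budget is sharp in the game length.

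Several questions remain. At low temperature, our bounds on the dependence on $K$ are $K^2/\log^2K$ from below and $K^3$ from above. We do not know whether the condition $\bar c^{\,2}\varepsilon<2\Delta^2$ is needed in Theorem 1(b). We have not treated chance moves or bounded the number of training games.
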